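# Limits to the Consistency of Associative Classification on Fine Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decision lists of majority-vote association rules in $\mathbb R^d$, $d\ge2$. The rule bodies are unions of grid cells of volume $K_{1,n}$, have vanishing diameter, and form a translation-invariant collection. Some such collection is universally consistent under every ordering if and only if $nK_{1,n}^{1-1/d}\to\infty$. For box-shaped bodies, the same threshold holds for the error-minimizing ordering, however ties are broken.

## 1 Introduction

Let $D_n$ consist of $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in\mathbb R^d\times\{0,1\}$. An associative classification (AC) procedure turns $D_n$ into a classifier in two steps.

Step 1. Select the candidate sets, or *bodies*, that have enough support, and label each by majority vote.

Step 2. Arrange these rules into a decision list [Rivest, 1987] with the least training error.

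Anonymous [n.d.] analyzes bodies that are connected unions of at most $K_{2,n}$ grid cells of volume $K_{1,n}$. That analysis assumes $nK_{1,n}\to\infty$ and does not depend on the ordering. It requires every cell of a body to have the same strict majority as the body, so the rules cover volume at most $nK_{1,n}$.

We drop this requirement and ask how fine the grid can then be. Throughout, $d\ge2$, the bodies shrink, and every grid translate of a body is a body.

- **The limit is $nK_{1,n}^{1-1/d}\to\infty$.** Under this condition, suitable boxes are universally consistent in every order. Without it, no shapes and no support thresholds achieve this (Theorem 4.1). In the plane, a unit square can thus carry $o(n^2)$ cells instead of $o(n)$.
- **Universal consistency in every order forces thin bodies.** The cells of each body must lie on a bounded number of parallel lines. The proof uses Freiman's theorem.
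- **Step 2 does not move the limit for boxes.** For arbitrary shapes under Step 2, we prove only a weaker necessary condition, with any exponent below $(1-1/d)^2$ (Theorem 5.1).

## 2 A translation-invariant AC procedure

Write $K_{1,n}=h_n^d$. We identify $z\in\mathbb Z^d$ with the cell $h_n(z+[0,1)^d)$, and a subset of $\mathbb Z^d$ with the union of its cells. A **grid model** is a deterministic sequence of meshes $h_n$, support thresholds $s_n\in(0,1]$, and nonempty collections $\mathcal A_n$ of nonempty subsets of $\mathbb Z^d$ such that:

- if $A\in\mathcal A_n$ and $z\in\mathbb Z^d$, then $A+z\in\mathcal A_n$;
- every $A\in\mathcal A_n$ fits in a cube with $R_n$ cells per side, where $R_nh_n\to0$.

A *box* is a product of integer intervals. Put $k_n=\lceil ns_n\rceil$. We often omit the subscript $n$.

Step 1. **Rule generation:** Select $A\in\mathcal A_n$ if it contains at least $k$ sample points of one class. Give it the majority label of all its sample points, with ties going to 0. Finitely many bodies are selected.

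Step 2. **Ordering:** Given an ordering of the selected bodies, $x$ receives the label of the first one containing it. Uncovered points receive one default label that does not depend on the ordering. An ordering is *optimal* if it minimizes the training error.

## 3 Preliminaries for Analysis

Let $\mu$ be the law of $X$, let $\eta(x)=\mathbb P(Y=1\mid X=x)$, and let $L^*$ be the Bayes error. Given $D_n$, define:

- $L_n^{\rm all}$, the largest error probability among all orderings;
- $L_n^{\rm opt}$, the smallest error probability among optimal orderings.

Whatever the tie-breaking in Step 2, its error $L_n^{AC}$ satisfies $L^*\le L_n^{\rm opt}\le L_n^{AC}\le L_n^{\rm all}$.

The **overlap number** $\beta_n$ is the largest $m$ for which some $m$ bodies share a cell while each has a *private* cell, one that lies in none of the others. It is finite for each $n$. Passing to a minimal subcover gives the following fact.

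**(C)** Every finite collection of bodies has a subcollection with the same union that covers no cell more than $\beta_n$ times.

Let $W=W_n$ be the union of the bodies containing the cell $0$.

**Lemma 3.1.** *If $\mathbb EL_n^{\rm opt}\to L^*$ for every distribution, then $k=o(nK_1|W|)$. In particular, $k/n\to0$.*

*Proof.* Let $X$ be uniform on two disjoint congruent cubes of total volume $V$, with $Y=0$ on one and $Y=1$ on the other. Then $L^*=0$, and the default label is wrong on one cube. So for large $n$ the covered region has expected measure at least $1/4$, and some cell $z$ is covered with probability at least $1/4$.

Covering $z$ requires $k$ sample points in $z+W$. Markov's inequality gives $1/4\le nK_1|W|/(Vk)$, and $V$ is arbitrary. Finally, $K_1|W|\le(2Rh)^d\to0$. □

**Nested traps.** A *trap* for $\mathcal A_n$ consists of disjoint finite sets $P,Z\subset\mathbb Z^d$ and bodies $A_p$, $p\in P$, with
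$$A_p\cap P=\{p\},\qquad A_p\cap Z\ne\emptyset .$$
We combine traps for infinitely many sample sizes into one distribution.

Generation 0 is the unit cube, and $M_0=1$. Given the $M_{j-1}$ cells of generation $j-1$, choose $n_j>n_{j-1}$. Inside each of these cells, at positive distance from its boundary, place a trap for $\mathcal A_{n_j}$, including its bodies, with $|P|=m_j$. The cells of these sets $P$ form generation $j$, so $M_j=M_{j-1}m_j$.

Descending through the generations uniformly at random defines a point. Its law $\lambda$ gives mass $1/M_j$ to each cell of generation $j$. Put an atom of mass $a_j$ at the center of every $Z$-cell used at stage $j$. The total mass $\alpha$ of these atoms will be at most $1/2$. Set
$$\mu=(1-\alpha)\lambda+\text{atoms},\qquad \eta=0\text{ at the atoms},\qquad \eta=\eta_0\text{ elsewhere}.$$
The atoms form a $\lambda$-null set. For $p$ in generation $j$, the body $A_p$ contains an atom of mass $a_j$. Almost surely, all its sample points with label 1 lie in $p$.

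## 4 Model 1: Arbitrary ordering

**Theorem 4.1.** *Let $d\ge2$ and $K_{1,n}\to0$.*

*(a) If $nK_{1,n}^{1-1/d}\to\infty$, there is a grid model with these cell volumes, whose bodies are boxes, such that $L_n^{\rm all}\to L^*$ with probability one for every distribution.*

*(b) Suppose a grid model satisfies $\mathbb EL_n^{\rm all}\to L^*$ for every distribution. Then there is a constant $C$ such that each body of each $\mathcal A_n$ lies on at most $C$ parallel lines. Moreover, $nK_{1,n}^{1-1/d}\to\infty$.*

*Proof.* Part 1 proves (a). Parts 2 and 3 prove (b).

**Part 1: Rods are consistent in every order.** Take $R=\lceil h^{-1}(nh^{d-1})^{-1/2}\rceil$, so that $Rh\to0$ and $nK_1R\to\infty$. The bodies are all *rods* of $R$ consecutive cells in the first coordinate direction. They have $\beta_n\le2$. Take any $k=o(nK_1R)$, for instance $k=1$.

Let $f=2\eta-1$ and
$$S_n(A)=\frac1n\sum_i(2Y_i-1)\mathbf 1[X_i\in A],\qquad \Delta(A)=\Big|S_n(A)-\int_Af\,d\mu\Big|.$$
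Fix $\delta,\varepsilon>0$, a bounded cube $O$, and a larger concentric cube $O'$ of volume $v$. Choose a uniformly continuous $\tilde f$ with $\int|f-\tilde f|\,d\mu\le\varepsilon$.

*Sampling error.* Partition the grid into rods, called blocks. For a block $B$, let $\Delta^*(B)$ be the maximum of $\Delta$ over runs of consecutive cells in $B$. A run is a difference of two initial segments. Symmetrization and Doob's $L^2$ inequality therefore give $\mathbb E\Delta^*(B)\le8\sqrt{\mu(B)/n}$.

By Cauchy–Schwarz, $\Phi_n=\sum_{B\subset O'}\Delta^*(B)$ has expectation at most $8\sqrt{v/(nK_1R)}\to0$. Changing one observation changes $\Phi_n$ by at most $2/n$. The bounded differences inequality [McDiarmid, 1989] and the Borel–Cantelli lemma give $\Phi_n\to0$ almost surely.

*Bad points.* Let $E_n$ be the set of $x\in O$ such that $|\tilde f(x)|\ge2\delta$ and some rod $A\ni x$ is either unselected or not labeled $\mathbf 1[\tilde f(x)>0]$. For such a rod, with $\xi=\operatorname{sign}\tilde f(x)$, we have $\xi S_n(A)<k/n$. For large $n$ we also have $\xi\tilde f\ge\delta$ on $A$. Hence
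$$\delta\mu(A)\le \frac kn+\Delta(A)+\int_A|f-\tilde f|\,d\mu .$$

Use (C) to cover $E_n$ by such rods with overlap at most 2. For large $n$, these rods and the blocks they meet lie in $O'$, so there are at most $2v/(K_1R)$ rods. A rod meeting a block contains one of the block's end cells, so each block meets at most four of them. Summing gives
$$\delta\mu(E_n)\le\frac{2vk}{nK_1R}+4\Phi_n+2\varepsilon .$$

The excess error of a classifier is the integral of $|f|$ over the set where it disagrees with the Bayes classifier. On $O\setminus E_n$, every ordering predicts $\mathbf 1[\tilde f>0]$ wherever $|\tilde f|\ge2\delta$. A disagreement in $O\setminus E_n$ thus implies $|f|\le2\delta+|f-\tilde f|$. Almost surely,
$$\limsup_n\,(L_n^{\rm all}-L^*)\le\mu(O^c)+2\varepsilon/\delta+2\delta+\varepsilon .$$
Let $\varepsilon\to0$, then $\delta\to0$, then $O\uparrow\mathbb R^d$, each along a sequence.

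**Part 2: The overlap numbers are bounded.** Assume the hypothesis of (b), and suppose that $\sup_n\beta_n=\infty$. Any $m\ge2$ bodies with a common cell $z$ and private cells $p_1,\dots,p_m$ form a trap with $Z=\{z\}$.

Nest translates of such traps with
$$m_j=2^{j+3},\qquad a_j=2/M_j,\qquad\eta_0=1 .$$
Then $\alpha=\sum_j2/m_j=1/4$ and $L^*=0$. The number $M_j$ is known before $n=n_j$ is chosen. Since $Rh\to0$ and $k/n\to0$, we can choose $n$ so that $\beta_n\ge m_j$, the traps fit, and $t:=n/M_j\ge\max(j,k)$.

Let $p$ belong to generation $j$. The number of points with label 1 in $A_p$ is binomial with mean at most $t$. The number at its stage-$j$ atom is binomial with mean $2t$. By Chebyshev's inequality, with probability at least $1-12/j$ the first is below $3t/2$ and the second is above it. In that event $A_p$ is selected with label 0.

Listing all rules with label 0 first gives $\limsup_n\mathbb EL_n^{\rm all}\ge3/4$, a contradiction.

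**Part 3: The bodies are thin.** Let $b=\sup_n\beta_n<\infty$. By Theorem 6.2, every body lies on at most $C=C(b)$ parallel lines, so it has at most $CR$ cells. By (C), $|W|\le bCR$. Since $k\ge1$, Lemma 3.1 gives $nK_1R\to\infty$. As $R=o(K_1^{-1/d})$, it follows that $nK_1^{1-1/d}\to\infty$. □

**Remark 4.2.** By Part 1 and Lemma 3.1, shrinking rods are universally consistent in every order exactly when $k=o(nK_1R)$. For single cells, the proof of Lemma 3.1 forces $s_n=o(K_{1,n})$, with or without the same-majority requirement. The hypothesis $s_n\to0$ in Theorem 4.1 of Anonymous [n.d.] therefore needs strengthening. We do not use that theorem.

## 5 Model 2: Error-minimizing ordering

The ordering in Part 2 is deliberately bad. The next theorem concerns optimal orderings, with ties broken by an oracle that knows the distribution.

**Theorem 5.1.** *Let $d\ge2$, and suppose a grid model satisfies $\mathbb EL_n^{\rm opt}\to L^*$ for every distribution.*

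*(a) If all bodies are boxes, then $nK_{1,n}^{1-1/d}\to\infty$.*

*(b) If $\mathcal A_n$ consists of all face-connected unions of at most $K_{2,n}$ cells (so that $K_{2,n}h_n\to0$), then $\liminf_n nK_{1,n}>0$.*

*(c) For bodies of any shape, $nK_{1,n}^{\gamma}\to\infty$ for every $\gamma<(1-1/d)^2$.*

By Theorem 4.1(a), part (a) is sharp.

*Proof.* Let $G$ be a subgroup of $\mathbb Z^d$ of index at most $I$. Let $W(G)\subset W$ be the set of cells $u$ for which some body contains $0$ and $u$ and meets $u+G$ only in $u$. By Theorem 6.3 and Lemma 3.1, we reach a contradiction if, along a subsequence,
$$nK_1I\to0\qquad\text{and}\qquad \frac{|W(G)|}{Ik}\to\infty. \tag{1}$$
If $|W(G)|\ge c|W|$ for a constant $c>0$, then the first condition implies the second by Lemma 3.1.

**Part 1: Boxes.** If (a) fails, then $nK_1R\to0$ along a subsequence. Take $I=dR$ and $G=\{z:\sum_i z_i\equiv0\bmod I\}$.

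The set $W$ is invariant under sign changes of coordinates. So at least $2^{-d}|W|$ of its cells $u$ have nonnegative coordinates. A box containing $0$ and such a $u$ can be translated to have its upper corner at $u$, and it still contains $0$. The coordinate sums of its other cells are smaller than that of $u$ by between $1$ and $d(R-1)$. Hence $u\in W(G)$, and (1) holds.

**Part 2: Connected unions.** Suppose $nK_1\to0$ along a subsequence. Since $|W|\le(2K_2)^d$, Lemma 3.1 gives $K_2\to\infty$ along it. Take $G=(2\mathbb Z)^d$ and $I=2^d$.

Let $u$ have positive odd coordinates and $\|u\|_1<K_2$. Walk from $0$ to $u-(1,\dots,1)$, completing one coordinate at a time. Then raise each coordinate by one in turn. This path is a body. Because $d\ge2$, its only cell with all coordinates odd is $u$. Thus $|W(G)|\ge cK_2^d$, and (1) holds.

**Part 3: Arbitrary shapes.** Put $N=1/h$ and $\kappa=2-1/d$. If (c) fails, then $nK_1=O(N^{-\kappa-3\varepsilon})$ along a subsequence, for some $\varepsilon>0$. Eventually $R\le N$. One of two cases holds along a further subsequence.

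*Case 1: Every body has at most $N^{\kappa+2\varepsilon}$ cells.* Choose a prime $I$ between $2N^{\kappa+2\varepsilon}$ and $5N^{\kappa+2\varepsilon}$. Draw $w$ uniformly from $(\mathbb Z/I\mathbb Z)^d$, and let $G=\{z:\langle w,z\rangle\equiv0\bmod I\}$.

For $u\in W$, fix a body containing $0$ and $u$. Since $I>R$, each of its cells other than $u$ lies in $u+G$ with probability $1/I$. So $u\in W(G)$ with probability at least $1/2$. Some $w$ gives $|W(G)|\ge|W|/2$, and (1) holds.

*Case 2: Some body $Q$ has more than $N^{\kappa+2\varepsilon}$ cells.* Draw $w$ uniformly from $\{1,\dots,H\}^d$, where $H=\lceil N^{1-1/d+\varepsilon}\rceil$. Call a body $A$ *pointed* if $\langle w,\cdot\rangle$ has a unique maximizer $e(A)$ on it.

We claim that each body is pointed with probability $1-o(1)$, uniformly over bodies. Put $r=N^{1/d}$, and consider the difference $v\ne0$ of two maximizers.

- Suppose $|v_i|>r$ for some $i$. Fix the other coordinates of $w$. The maximum is a convex function of $w_i$ whose slopes lie in an interval of length at most $N$. Its slope can jump by more than $r$ at no more than $N/r$ points. Ties of this kind have probability at most $dN/(rH)=o(1)$.
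- Suppose $\|v\|_\infty\le r$. Fix an $i$ with $v_i\ne0$, and fix the other coordinates of $v$ and $w$. The equation $\langle w,v\rangle=0$ makes $w_i$ a divisor of a fixed nonzero integer of size $N^{O(1)}$. There are $N^{o(1)}$ such divisors. Ties of this kind have probability at most $d(2r+1)^{d-1}N^{o(1)}/H=o(1)$.

This proves the claim. Now take the distribution from Lemma 3.1 with $V=1$, and a cell $z$ that is covered with probability at least $1/4$. By Fubini's theorem, we can fix $w$ so that $Q$ is pointed and, with probability at least $1/8$, some selected pointed body contains $z$.

Let $I=dHR=O(N^{\kappa+\varepsilon})$, so that $nK_1I\to0$. Put $G=\{x:\langle w,x\rangle\equiv0\bmod I\}$ and $\omega=|W(G)|$. On any body, $\langle w,\cdot\rangle$ varies by less than $I$. For pointed $A$ and $q\in A$, the body $A-q$ therefore shows that $e(A)-q\in W(G)$. Hence
$$A\subset e(A)-W(G).$$
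In particular, $\omega\ge|Q|$.

A pointed body containing $z$ lies in one of the $\omega$ sets $t-W(G)$ with $t\in z+W(G)$. Each has measure at most $K_1\omega$, so a union bound gives
$$\frac18\le\omega\binom nk(K_1\omega)^k\le\omega\Big(\frac{3nK_1\omega}{k}\Big)^k .$$
If $k\le6nK_1\omega$, then $\omega/(Ik)\ge1/(6nK_1I)$. Otherwise $2^k\le8\omega\le8(2N)^d$, and so $\omega/(Ik)\ge cN^\varepsilon/\log N$. Both bounds tend to infinity, and (1) holds. □

**Remark 5.2.** *Optimizing the order can destroy consistency.* Take $h_n=s_n=1/n$, and let the bodies be all cubes with $\lceil n^{1-1/(2d)}\rceil$ cells per side. List the selected cubes of one fixed tiling first. Except on empty tiles, whose total measure vanishes, this gives a universally consistent histogram rule [Devroye et al., 1996]. Yet by Theorem 5.1(a), there is one distribution on which every choice of optimal orderings of the same rules is inconsistent.

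## 6 Master Theorems

We quote Freiman's theorem in the form of Bilu [1999, Theorem 1.2]. That statement concerns $Q+Q$. The Plünnecke–Ruzsa inequality converts $|Q-Q|\le b|Q|$ into $|Q+Q|\le b^2|Q|$ [Tao and Vu, 2006].

**Theorem 6.1.** (Freiman [1973]) *For every $b$ there is a constant $F$ with the following property. Let $Q\subset\mathbb Z^d$ be finite, with $|Q|>F$ and $|Q-Q|\le b|Q|$. Then there are $r\le F$, a box $B=\prod_{i=1}^r\{0,\dots,\ell_i-1\}$ with $|B|\le F|Q|$, and an affine map $\varphi:\mathbb Z^r\to\mathbb Z^d$ such that $Q\subset\varphi(B)$ and, for $x,y,x',y'\in B$,*
$$\varphi(x)+\varphi(y)=\varphi(x')+\varphi(y')\ \Longrightarrow\ x+y=x'+y'. \tag{2}$$

**Theorem 6.2.** *For every $b$ there is a constant $C(b)$ such that any finite $Q\subset\mathbb Z^d$ whose translates have overlap number at most $b$ lies on at most $C(b)$ parallel lines.*

*Proof.* The translates $Q-q$, $q\in Q$, all contain $0$, and their union is $Q-Q$. So (C) gives $|Q-Q|\le b|Q|$. We may assume $|Q|>F$. Apply Theorem 6.1 and arrange that $\ell_1\ge\dots\ge\ell_r$. Then $Q$ lies on at most $\ell_2\cdots\ell_r$ parallel lines. It remains to bound $\ell_2$ when $r\ge2$.

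Rescale the preimage of $Q$ to
$$S=\{(x_1/\ell_1,\dots,x_r/\ell_r):x\in B,\ \varphi(x)\in Q\}\subset[0,1)^r .$$
By (2), $S$ is in bijection with $Q$. Write $\bar x\in Q$ for the point corresponding to $x\in S$.

Let $e\in S$ be farthest from $c=(-1,0,\dots,0)$ in Euclidean distance. Put $u=e-c$ and $\tau=\ell_2^{-1/2}$. Then $u_1\ge1$, and $\langle u,\cdot\rangle$ maps $S$ into $[0,r+1]$. Split this range into $2(r+1)\ell_2$ intervals of length $\tau^2/2$. The preimage $T\subset S$ of one of them satisfies
$$|T|\ge\frac{\tau^2|B|}{2(r+1)F}.$$

Consider the points of $T$ whose second coordinate is within $\tau$ of a given number. That coordinate has at most $2\tau\ell_2+1\le3\tau\ell_2$ possible values. Once coordinates $2,\dots,r$ are fixed, the first has at most $\tau^2\ell_1/2+1\le\frac32\tau^2\ell_1$ possible values. So there are at most $5\tau^3|B|$ such points. Greedy selection yields $T'\subset T$ with pairwise distances greater than $\tau$ and
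$$|T'|\ge\frac{\sqrt{\ell_2}}{10(r+1)F}.$$

For distinct $x,y\in T'$,
$$|e+x-y-c|^2=|u|^2+2\langle u,x-y\rangle+|x-y|^2>|u|^2 ,$$
so $e+x-y\notin S$. By (2), $\bar e-\bar y\notin Q-\bar x$. Thus the translates $Q-\bar y$, $y\in T'$, share the cell $0$ and have private cells $\bar e-\bar y$. Therefore $|T'|\le b$, and $\ell_2\le(10(r+1)Fb)^2$. □

**Theorem 6.3.** *Suppose that along a subsequence a grid model has $k/n\to0$ and subgroups $G$ of index at most $I$ satisfying (1). Then, for some distribution,*
$$\limsup_n\mathbb EL_n^{\rm opt}\ge L^*+1/240 .$$

*Proof.* **Part 1: Building the traps.** Some coset of $G$ contains a set $U\subset W(G)$ with $|U|\ge|W(G)|/I$, so $|U|/k\to\infty$. Once $|U|\ge2$, this coset differs from $G$, because $W(G)\cap G\subset\{0\}$.

Given generation $j-1$, take a large $n\ge M_{j-1}$ in the subsequence and put $m=\lceil n/M_{j-1}\rceil$. Fix a cell of generation $j-1$. Its concentric cube of half the side contains at least $c/K_1$ cells of the new grid, where $c>0$ does not depend on $n$. Since $nK_1I\to0$, for large $n$ at least $2m$ of them lie in one coset of $G$. Call this set $\Lambda$.

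Build $Z\subset\Lambda$ greedily, starting from the empty set. While $|Z+U|<m$,
$$\sum_{z\in\Lambda}|(z+U)\cap(Z+U)|\le m|U|\le|\Lambda||U|/2 ,$$
so some $z$ adds at least $|U|/2$ new cells to $Z+U$. We stop with $|Z+U|\ge m$ and $|Z|\le2m/|U|+1$.

Choose $P\subset Z+U$ with $|P|=m$. For $p=z+u$, let $A_p$ be the translate by $z$ of a body witnessing $u\in W(G)$. The sets $P$ and $Z$ lie in two different cosets of $G$, so this is a trap. It fits for large $n$ because $Rh\to0$.

Set $n_j=n$, $m_j=m$, $a_j=2jk/n$ and $\eta_0=2/3$. Then $n\le M_j\le2n$. The atoms of stage $j$ have total mass at most
$$\frac{8jk}{|U|}+\frac{2jM_{j-1}k}{n}.$$
Choose $n$ large enough that this is at most $2^{-j-1}$. Then $\alpha\le1/2$.

**Part 2: Every optimal ordering errs.** At sample size $n=n_j$, call a cell $p$ of generation $j$ *misleading* if:

1. $p$ contains no sample point with label 1;
2. $p$ contains a sample point with label 0;
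3. $A_p$ contains at least $k$ sample points with label 0.

An observation falls in $p$ with label 1 with probability at most $2/(3n)$. It falls in $p$ with label 0 with probability at least $1/(12n)$. So the first two conditions hold together with probability at least $\frac13(1-\exp(-1/12))>1/40$. By Chebyshev's inequality at the atom, the third fails with probability at most $2/j$. For large $j$, each $p$ is therefore misleading with probability at least $1/40$.

If $p$ is misleading, then $A_p$ is selected and all its sample points have label 0. Suppose an ordering predicts 1 on $p$. Moving $A_p$ to the front corrects a training error and creates none. Hence every optimal ordering predicts 0 on every misleading cell.

Since $2\eta-1=1/3$ holds $\lambda$-almost everywhere, $\mathbb EL_{n_j}^{\rm opt}-L^*\ge\frac13\cdot\frac12\cdot\frac1{40}$ for large $j$. □

## 7 Related work

The closest work is Anonymous [n.d.], which applies the partitioning theorem of Lugosi and Nobel [1996] to the optimized lists of Bertsimas et al. [2012]. Margot et al. [2021] prove consistency for regression with overlapping rules. They re-estimate on the induced partition and assume that its complexity is subexponential. Both papers give sufficient conditions only. Theorem 4.1(a) needs no control of the induced partition, because each label is a vote over a whole body. We know of no earlier lower bound on the mesh for these procedures.

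Several of our tools have classical origins. Using a small mass to spoil many overlapping averages is standard in the differentiation of integrals [de Guzmán, 1975]. Sjögren [1983] showed that uncentered maximal inequalities can fail for general measures in the plane. The overlap number is a relative of the Besicovitch intersection property [Aldaz, 2019] and of the star number [Hanneke and Yang, 2015].

The two cases in Theorem 5.1(c) adapt the hashing argument of Valiant and Vazirani [1986] and the isolation lemma of Mulmuley et al. [1987], in the integer form of Klivans and Spielman [2001]. To our knowledge, Theorem 6.2 and the thresholds in Table 1 are new.

| Bodies | Ordering | Necessary condition | Attained by |
|---|---|---|---|
| Any shapes | Every | $nK_1^{1-1/d}\to\infty$ | Rods |
| Boxes | Optimal | $nK_1^{1-1/d}\to\infty$ | Rods |
| All connected unions of at most $K_2$ cells | Optimal | $\liminf nK_1>0$ | Not claimed |
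| Any shapes | Optimal | $nK_1^\gamma\to\infty$ for all $\gamma<(1-1/d)^2$ | Not claimed |

Table 1: Conditions for universal consistency of grid models, $d\ge2$.

## 8 Conclusion

For shrinking, translation-invariant bodies in dimension $d\ge2$, dropping the same-majority requirement allows $nK_{1,n}\to\infty$ to be weakened to $nK_{1,n}^{1-1/d}\to\infty$. No further weakening is possible if every ordering must be universally consistent, or if boxes are ordered optimally. For optimally ordered bodies of arbitrary shape, the critical exponent lies between $(1-1/d)^2$ and $1-1/d$, and we have not determined it. The trap distributions are singular, so the problem restricted to densities also remains open.

## References

J. M. Aldaz. A characterization of the uniform strong type (1,1) bounds for averaging operators. arXiv:1902.11080, 2019.

Anonymous. Consistency of associative classification based on decision lists. Manuscript, n.d.

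D. Bertsimas, A. Chang, and C. Rudin. ORC: Ordered rules for classification. Technical report, 2012.

Y. Bilu. Structure of sets with small sumset. *Astérisque*, 258:77–108, 1999.

L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

G. A. Freiman. *Foundations of a Structural Theory of Set Addition*. American Mathematical Society, 1973.

M. de Guzmán. *Differentiation of Integrals in $\mathbb R^n$*. Springer, 1975.

S. Hanneke and L. Yang. Minimax analysis of active learning. *Journal of Machine Learning Research*, 16:3487–3602, 2015.

A. Klivans and D. Spielman. Randomness efficient identity testing of multivariate polynomials. In *STOC*, 2001.

G. Lugosi and A. Nobel. Consistency of data-driven histogram methods for density estimation and classification. *Annals of Statistics*, 24:687–706, 1996.

V. Margot, J.-P. Baudry, F. Guilloux, and O. Wintenberger. Consistent regression using data-dependent coverings. *Electronic Journal of Statistics*, 15, 2021.

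C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7:105–113, 1987.

R. L. Rivest. Learning decision lists. *Machine Learning*, 2:229–246, 1987.

P. Sjögren. A remark on the maximal function for measures in $\mathbb R^n$. *American Journal of Mathematics*, 105:1231–1233, 1983.

T. Tao and V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.

L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47:85–93, 1986.
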